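# The Boltzmann–Gibbs Law of Regularized Learning in Games: A Short Proof by Counting Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian, Cauvin, Iutzeler, Malick and Mertikopoulos showed that discounted exponential weights with a small constant step size obeys a Boltzmann–Gibbs law in the long run. Their theorem concerns smooth games on products of simplices, with smooth, bounded, unbiased and nondegenerate gradient noise, and finitely many metastable components at finite cost from one another. We give a short proof under the same assumptions. Following a strategy of Puhalskii, we identify the large deviation limit of the invariant measures through balance equations. We obtain these equations directly, from the fact that a stationary sequence of zeros and ones steps up as often as it steps down. The greedy algorithm for minimum spanning trees then yields the energy levels. The argument needs no embedded Markov chain, return-time estimate or Markov chain tree theorem, and the large deviation bounds are proved from scratch. The four companion theorems on concentration, chain transitivity and selection follow in a few lines each.

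## 1 Introduction

*Why does noisy learning weigh its possible outcomes by spanning trees?*
*And how much of metastability theory is needed to see this?*

Players who run discounted exponential weights with a constant step size $\eta$ and noisy gradients spend most of their time near certain metastable components. These may be equilibria, cycles, or more complicated recurrent sets. The main result of Azizian et al. [1, Theorem 3] is that the $i$-th component receives a fraction of time of order $e^{-(E_i-E_0)/\eta}$. Here $E_i$ is the least cost of a spanning tree directed toward that component, and $E_0=\min_iE_i$. The result assumes bounded, nondegenerate noise and finitely many components at finite mutual cost (Assumptions 1 and 2 below).

The proof in [1] follows Freidlin and Wentzell [7] and Kifer [9]. It observes the process at its successive visits to neighborhoods of the components. It then bounds exponential moments of the return times, estimates the embedded transition kernel from both sides, applies the Markov chain tree theorem, and transfers the result back to the original process. We show that all of these steps can be dropped.

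**Our contributions.** We reprove the Boltzmann–Gibbs law under the assumptions of [1], in three steps.

1. **Pass to the limit first.** Along a subsequence, the stationary process satisfies a large deviation principle. This assigns an unknown exponent $w_i$ to each component.
2. **Count crossings.** Split the components into two groups, and record at each time which group the process will visit next. This record changes equally often in both directions. Hence the cheapest transition out of a group is exactly as cheap as the cheapest transition into it, when $i\to j$ is priced at $w_i+P_{ij}$ and $P_{ij}$ is the transition cost.
3. **Grow a tree greedily.** By this balance, the greedy tree directed toward any root is an *undirected* minimum spanning tree. Its weight does not depend on the root, and this says precisely that $w_i=E_i-E_0$.

We also recover Theorems 1, 2, 4 and 5 of [1], and we keep the numbering of that paper. The appendices of [1] work in a broader abstract setting, in which the noise may grow at infinity. We do not treat that setting, nor the explicit Gaussian formulas of [1]. In the game setting the iterates approach a fixed ball, and we use this throughout.

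**Related work.** The tree formula is due to Freidlin and Wentzell [7, Chap. 6]. Their scheme was adapted to stochastic gradient descent in [2] and to games in [1]. Recent work on weak KAM selection [8] takes the formula as an input.

The closest argument to ours is that of Puhalskii [11]. The plan of extracting a subsequential rate function and identifying it by balance across cuts is his, and the balance equations are the max-balancing conditions of Schneider and Schneider [12]. Puhalskii cuts the *state space*. He then needs the continuity of the quasi-potential and an analysis of the boundary of the cut to reach a statement about attractors. His hypotheses include a locally finite set of rest points and cheap two-way motion between any two nearby states. Both can fail here, since components may be cycles and the noise is bounded. We cut the *path space* instead. This gives the balance between components at once, and it requires regularity of the quasi-potential only at the components.

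The remaining ingredients also have precedents. The equality of forward and backward crossing rates is familiar from transition path theory [6]. The greedy algorithm is that of Jarník and Prim [10], and minimum spanning trees were used for Freidlin–Wentzell graphs of *reversible* chains by Cameron [3]. Our large deviation bounds use the classical exponential martingale and change-of-measure arguments [5, 7]. The "defect" in Appendix C is a unit-time version of the $\ell^2$-chains of [1]. What we add is the path-space derivation of the balance, and its combination with the greedy argument into a complete proof.

## 2 Problem setup and blanket assumptions

**2.1. The learning process.** Let $\mathcal X$ be a finite product of simplices, the space of action profiles. Let $v$ be the field of individual payoff gradients of a game on $\mathcal X$ with $C^2$ payoffs. Players observe $\mathsf V(x;\omega)=v(x)+\mathsf Z(x;\omega)$, with i.i.d. seeds $\omega_n$ drawn from a law $\nu$ on a compact subset $\Omega$ of a Euclidean space.

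**Assumption 1.** The error $\mathsf Z$ is $C^2$. For every $x\in\mathcal X$, it has mean zero and positive definite covariance.

For a fixed $\lambda>0$ and a step size $0<\eta\le1/\lambda$, play evolves as

$$y_{n+1}=y_n+\eta\big(\mathsf V(x_n;\omega_n)-\lambda y_n\big),\qquad x_n=\operatorname{softmax}(y_n).\tag{REW}$$

The softmax acts on each simplex separately, and $y_0$ is independent of the seeds. We study the mean occupation measure $\pi_n(\mathcal U)=\frac1n\sum_{k<n}\mathbb P(x_k\in\mathcal U)$.

**2.2. Reduced coordinates.** As in [1], subtract one reference score from the other scores in each simplex. This defines a linear surjection $y\mapsto z=Ry$ onto some $\mathbb R^d$. We have $x_n=Q(z_n)$, where the reduced logit map $Q\colon\mathbb R^d\to\operatorname{ri}\mathcal X$ is a Lipschitz diffeomorphism, and

$$z_{n+1}=z_n+\eta\,G(z_n,\omega_n),\qquad G(z,\omega)=R\,\mathsf V(Q(z);\omega)-\lambda z.$$

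Since $\mathcal X\times\Omega$ is compact, there are $M,\ell,\sigma>0$ such that, for all $z,z',\omega$,

$$|G(z,\omega)+\lambda z|\le M,\qquad|G(z,\omega)-G(z',\omega)|\le\ell|z-z'|,\qquad\operatorname{cov}G(z,\cdot)\succeq\sigma^2\,\mathrm{Id}.\tag{1}$$

Let $B$ be the closed ball of radius $M/\lambda$ about the origin. Then $|G|\le2M$ on $B\times\Omega$, and

$$|z_{n+1}|-M/\lambda\le(1-\eta\lambda)\big(|z_n|-M/\lambda\big).\tag{2}$$

Thus the chain never leaves $B$ once inside, and $B$ carries every invariant probability measure.

## 3 Mean dynamics and large deviations

**3.1. The mean dynamics and the action.** Let $b(z)=\mathbb E\,G(z,\omega)$, and let $\Phi$ be the flow of $\dot z=b(z)$. Its image under $Q$ is the regularized replicator flow of [1]. Define

$$H(z,p)=\log\mathbb E\,e^{\langle p,G(z,\omega)\rangle},\qquad L(z,u)=\sup_p\{\langle p,u\rangle-H(z,p)\},\qquad S_T[\gamma]=\int_0^TL(\gamma,\dot\gamma)\,dt,$$

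with $S_T[\gamma]=\infty$ if $\gamma$ is not absolutely continuous. Write $S=S_\infty$. We have $L\ge0$, and orbits of $\Phi$ have zero action. The *quasi-potential* is

$$P(z,z')=\inf\{S_T[\gamma]:T\in\{0,1,2,\dots\},\ \gamma(0)=z,\ \gamma(T)=z'\}.$$

It satisfies the triangle inequality. We extend it to sets by taking infima.

Let $\Gamma$ be the set of $2M$-Lipschitz curves $[0,\infty)\to B$. It is compact and metrizable under locally uniform convergence. By (1), $L(z,u)=\infty$ when $|u+\lambda z|>M$. Consequently, a curve of finite action that starts in $B$ stays in $B$. Continuing it by the flow gives an element of $\Gamma$ with the same action.

**3.2. Large deviations.** Random elements $Y_\eta$ of a compact metric space satisfy the *large deviation principle* (LDP) with rate $I$ if $I$ is a lower semicontinuous function into $[0,\infty]$ and, as $\eta\to0$,

$$\liminf\eta\log\mathbb P(Y_\eta\in O)\ge-\inf_OI,\qquad\limsup\eta\log\mathbb P(Y_\eta\in F)\le-\inf_FI$$

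for all open $O$ and closed $F$.

Let $\mu_\eta$ be any invariant probability measure of $(z_n)$. Start the chain from $\mu_\eta$, and let $Z\in\Gamma$ be its piecewise affine interpolation, with $Z(n\eta)=z_n$.

**Proposition 1.** *Under Assumption 1, every sequence $\eta\to0$ has a subsequence along which $\mu_\eta$ satisfies the LDP on $B$ with some rate $W$, and $Z$ satisfies the LDP on $\Gamma$ with rate*

$$I[\gamma]=W(\gamma(0))+S[\gamma].$$

*Moreover, for all $z\in B$ and $T\ge0$,*

$$W(z)=\min\{I[\gamma]:\gamma\in\Gamma,\ \gamma(T)=z\}.\tag{3}$$

It remains to identify $W$.

## 4 Metastability analysis and main results

**4.1. Metastable components.** Write $z\sim z'$ if $P(z,z')=P(z',z)=0$. A *metastable component* is an equivalence class that has at least two points or consists of a zero of $b$. Let $\mathcal M$ be the union of the components.

**Assumption 2.** There are finitely many components $\mathcal K_1,\dots,\mathcal K_K$, and all the costs $P_{ij}=P(\mathcal K_i,\mathcal K_j)$ are finite.

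Assumptions 1 and 2 are in force in all statements below. The components in the space of action profiles are $\mathcal C_i=Q(\mathcal K_i)$, and a superscript $\delta$ denotes a $\delta$-neighborhood in $\mathcal X$. The Boltzmann–Gibbs law needs only three facts about the components.

**Lemma 1.**

*(a) Each $\mathcal K_i$ is a compact subset of $B$ and is invariant under $\Phi$.*

*(b) There are $r,C>0$ such that $P(z,z')+P(z',z)\le C|z-z'|^2$ whenever $z\in\mathcal M$ and $|z-z'|\le r$.*

*(c) If $\gamma\in\Gamma$ has finite action, every limit point of the sequence $(\gamma(n))_{n\in\mathbb N}$ lies in $\mathcal M$.*

The first two theorems describe where play accumulates.

**Theorem 1.** *For each $\delta>0$ there is $c>0$ such that $\pi_n(\bigcup_i\mathcal C_i^\delta)\ge1-e^{-c/\eta}$ for small enough $\eta$ and then large enough $n$.*

**Theorem 2.** *Each $\mathcal C_i$ is internally chain transitive for the mean dynamics. That is, it is compact and invariant, and for all $\varepsilon,T>0$, any of its points can be joined to any other by finitely many orbit segments in $\mathcal C_i$ of duration at least $T$, each followed by a jump within $\mathcal C_i$ of size less than $\varepsilon$.*

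**4.2. Crossings and the long-run distribution of play.** The heart of the proof is the following pair of identities.

**Proposition 2.** *Any rate $W$ given by Proposition 1 takes a constant finite value $w_i$ on each $\mathcal K_i$, with $\min_iw_i=0$. Moreover,*

$$W(z)=\min_i\{w_i+P(\mathcal K_i,z)\}\qquad(z\in B),\tag{4}$$

*and, for every nonempty proper subset $A$ of $\{1,\dots,K\}$,*

$$\min_{i\in A,\ j\notin A}(w_i+P_{ij})=\min_{i\in A,\ j\notin A}(w_j+P_{ji}).\tag{5}$$

Let $\mathcal T_i$ be the set of spanning trees on $\{1,\dots,K\}$ with all arcs directed toward $i$. The *energies* are

$$E_i=\min_{\mathsf T\in\mathcal T_i}\sum_{(j\to k)\in\mathsf T}P_{jk},\qquad E_0=\min_{1\le i\le K}E_i.$$

**Proposition 3.** *We have $w_i=E_i-E_0$. Consequently, with $W_*(z)=\min_i\{E_i-E_0+P(\mathcal K_i,z)\}$, every Borel set $\mathcal U\subseteq\mathcal X$ satisfies*

$$\liminf_{\eta\to0}\ \eta\log\liminf_{n\to\infty}\pi_n(\mathcal U)\ge-\inf_{Q^{-1}(\operatorname{int}\mathcal U)}W_*,\qquad\limsup_{\eta\to0}\ \eta\log\limsup_{n\to\infty}\pi_n(\mathcal U)\le-\inf_{Q^{-1}(\operatorname{cl}\mathcal U)}W_*,\tag{6}$$

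*where the interior is relative to $\mathcal X$.*

Applying (6) to neighborhoods of the components gives the main theorem.

**Theorem 3 (Boltzmann–Gibbs law).** *For each $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $\mathcal U_i\subseteq\mathcal C_i^{\delta_0}$ be Borel neighborhoods of the $\mathcal C_i$, for instance $\mathcal U_i=\mathcal C_i^\delta$ with $\delta\le\delta_0$. Then, for small enough $\eta$, then large enough $n$, and all $i,j$,*

$$\big|\eta\log\pi_n(\mathcal U_i)+E_i-E_0\big|\le\varepsilon,\qquad\Big|\eta\log\frac{\pi_n(\mathcal U_i)}{\pi_n(\mathcal U_j)}+E_i-E_j\Big|\le\varepsilon.$$

The balance (5) also yields the two selection results. The *ground state* $\mathcal C_0$ is the union of the $\mathcal C_i$ with $E_i=E_0$.

**Theorem 4.** *If $\mathcal C_i$ is not Lyapunov stable, there are a Lyapunov stable $\mathcal C_j$ and $c>0$ such that $\pi_n(\mathcal C_i^\delta)/\pi_n(\mathcal C_j^\delta)\le e^{-c/\eta}$ for small enough $\delta$, then small enough $\eta$, and then large enough $n$.*

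**Theorem 5.** *For each $\delta>0$ there is $c>0$ such that $\pi_n(\mathcal C_0^\delta)\ge1-e^{-c/\eta}$ for small enough $\eta$ and then large enough $n$.*

## A Appendix overview

Appendix B proves Proposition 1, and Appendix C proves Lemma 1. Appendix D contains the crossing and tree arguments and completes the proof of Theorem 3. Appendix E derives the other four theorems, which are not needed for Theorem 3.

No result of [1] or [11] is used. Besides the inequalities of Grönwall and Kolmogorov and the theorems of Prokhorov and portmanteau, we use three textbook facts.

- **(F1)** On compact metric spaces, the rate of an LDP is unique and is unchanged by perturbations that are uniformly $o(1)$. An LDP with rate $I$ passes through a continuous map $h$, with new rate $y\mapsto\min_{h^{-1}(y)}I$ [4, Lemma 4.1.4, Theorems 4.2.1 and 4.2.13].
- **(F2)** Relative entropy is nonnegative, convex, and additive over independent coordinates. Every event $\mathcal A$ satisfies $\tilde{\mathbb P}(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$.
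- **(F3)** If a Markov kernel preserves bounded continuous functions, every weak limit point of its mean occupation measures is invariant (Krylov–Bogolyubov).

The letter $C$ denotes constants that depend only on the model and may change from line to line.

## B Proof of the large deviation principle

Fix a countable base of open sets of $B$. By diagonal extraction, we may assume that $\theta(O)=\lim(-\eta\log\mu_\eta(O))$ exists in $[0,\infty]$ for every basic set $O$. Put $W(z)=\sup_{O\ni z}\theta(O)$. This function is lower semicontinuous.

Both bounds use the same regularized dual variable. For $\gamma\in\Gamma$ and $\kappa>0$, let $p_\kappa(t)$ be the unique maximizer of

$$p\mapsto\langle p,\dot\gamma(t)\rangle-H(\gamma(t),p)-\tfrac\kappa2|p|^2.$$

It depends continuously on $(\gamma(t),\dot\gamma(t))$, so it is measurable. It satisfies

$$\nabla_pH(\gamma,p_\kappa)=\dot\gamma-\kappa p_\kappa,\tag{7}$$

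and hence $|p_\kappa|\le4M/\kappa$. The maximal value is nonnegative and increases to $L(\gamma,\dot\gamma)$ as $\kappa\downarrow0$.

**B.1. The upper bound.** For a compactly supported $C^1$ function $p\colon[0,\infty)\to\mathbb R^d$, put

$$J_p[\gamma]=\int_0^\infty\big(\langle p,\dot\gamma\rangle-H(\gamma,p)\big)\,dt.$$

Integration by parts shows that $J_p$ is continuous on $\Gamma$. We claim that $S=\sup_pJ_p$. Clearly $J_p\le S$. Conversely, the integrand is $4M$-Lipschitz in $p$, so we may approximate $p_\kappa\mathbf 1_{[0,T]}$ in $L^1$ by such functions and then let $\kappa\downarrow0$ and $T\uparrow\infty$ by monotone convergence. In particular, $I$ is lower semicontinuous.

The finite sum

$$\Sigma=\sum_n\big[\langle p(n\eta),G(z_n,\omega_n)\rangle-H(z_n,p(n\eta))\big]$$

satisfies $\mathbb E[e^\Sigma\mid z_0]=1$, by successive conditioning. Since $\eta\Sigma$ is a Riemann sum for $J_p[Z]$, we also have $|\Sigma-J_p[Z]/\eta|\le C_p$, with $C_p$ independent of $\eta$. Markov's inequality gives

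$$\mathbb P\big(Z(0)\in O,\ J_p[Z]>a\big)\le\mu_\eta(O)\,e^{C_p-a/\eta}.$$

Let $F\subseteq\Gamma$ be closed and $s<\inf_FI$. Each curve in $F$ lies in an open set $\{\gamma:\gamma(0)\in O,\ J_p[\gamma]>a\}$ with $\theta(O)+a>s$. Finitely many of these sets cover $F$, so $\limsup\eta\log\mathbb P(Z\in F)\le-s$.

**B.2. The lower bound.** Fix $\gamma$ with $I[\gamma]<\infty$, and let $T,\rho>0$. It suffices to bound from below the probability of $\mathcal A=\{\max_{[0,T]}|Z-\gamma|<\rho\}$. Define the tilted laws

$$\nu_t(d\omega)=\exp\big(\langle p_\kappa(t),G(\gamma(t),\omega)\rangle-H(\gamma(t),p_\kappa(t))\big)\,\nu(d\omega).$$

By (7), the mean of $G(\gamma(t),\cdot)$ under $\nu_t$ is $\dot\gamma-\kappa p_\kappa$. Therefore

$$0\le\mathrm{KL}(\nu_t\,\|\,\nu)=\langle p_\kappa,\dot\gamma-\kappa p_\kappa\rangle-H(\gamma,p_\kappa)\le L(\gamma,\dot\gamma)-\kappa|p_\kappa|^2.\tag{8}$$

In particular, $\int_0^\infty|\kappa p_\kappa|^2\,dt\le\kappa S[\gamma]$.

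Take a basic set $O\ni\gamma(0)$ of diameter at most $\kappa$, and let $N=\lceil T/\eta\rceil$. Since $\theta(O)\le W(\gamma(0))<\infty$, we have $\mu_\eta(O)>0$ for small $\eta$. Define a new law $\tilde{\mathbb P}$ by drawing, independently, $z_0$ from $\mu_\eta(\cdot\mid O)$ and each $\omega_n$, $n<N$, from $\eta^{-1}\int_{n\eta}^{(n+1)\eta}\nu_t\,dt$. By (8) and (F2),

$$\limsup\ \eta\,\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\theta(O)+S[\gamma]\le I[\gamma].$$

Under $\tilde{\mathbb P}$, the variables $\beta_n=G(\gamma(n\eta),\omega_n)-\tilde{\mathbb E}\,G(\gamma(n\eta),\omega_n)$ are independent, centered and bounded. The errors $e_n=z_n-\gamma(n\eta)$ obey

$$e_{n+1}=e_n+\eta\big[G(z_n,\omega_n)-G(\gamma(n\eta),\omega_n)\big]+\eta\beta_n-\int_{n\eta}^{(n+1)\eta}\kappa p_\kappa\,dt+O(\eta^2).$$

For $\eta\le1$, the discrete Grönwall inequality gives

$$\max_{n\le N}|e_n|\le e^{\ell(T+1)}\Big(\kappa+\sqrt{\kappa(T+1)S[\gamma]}+\max_{n\le N}\Big|\eta\sum_{k<n}\beta_k\Big|+O(\eta)\Big).$$

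Fix $\kappa$ so small that the first two terms contribute less than $\rho/2$. The third term tends to zero in probability by Kolmogorov's inequality. Hence $\tilde{\mathbb P}(\mathcal A)\to1$, and (F2) yields $\liminf\eta\log\mathbb P(\mathcal A)\ge-I[\gamma]$.

**B.3. Stationarity.** The point $Z(T)$ is within $2M\eta$ of $z_{\lfloor T/\eta\rfloor}$, whose law is $\mu_\eta$. By (F1), $\mu_\eta$ satisfies the LDP with the right-hand side of (3) as its rate, and this rate does not depend on $T$. For $T=0$ it equals $W$, because orbits have zero action. This proves Proposition 1. ∎

## C Metastable components

**C.1. The action near the flow.** The Hessian of $H(z,\cdot)$ is the covariance of $G(z,\cdot)$ under a tilted law, so it is at most $M^2\,\mathrm{Id}$. For $|p|\le1$ the tilted density is at least $e^{-2M}$, so the Hessian is at least $\alpha\,\mathrm{Id}$, where $\alpha=e^{-2M}\sigma^2$. Since $H(z,0)=0$ and $\nabla_pH(z,0)=b(z)$, we obtain

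$$L(z,b(z)+u)\ge\frac{|u|^2}{2M^2}\quad\text{for all }u,\qquad L(z,b(z)+u)\le\frac{|u|^2}{2\alpha}\quad\text{for }|u|\le\frac\alpha2.\tag{9}$$

For the second bound, the concave function of $p$ defining $L$ vanishes at $0$ and is nonpositive on the unit sphere. Its supremum may therefore be taken over the unit ball.

Write $\phi=\Phi_1$, and define the *defect* of a sequence $\xi=(\xi_0,\dots,\xi_N)$ by

$$\Delta(\xi)=\Big(\sum_{k<N}|\xi_{k+1}-\phi(\xi_k)|^2\Big)^{1/2}.$$

It has three properties.

1. $\Delta(\gamma(0),\dots,\gamma(N))^2\le C\,S_N[\gamma]$. Indeed, Grönwall's inequality gives $|\gamma(k+1)-\phi(\gamma(k))|\le e^\ell\int_k^{k+1}|\dot\gamma-b(\gamma)|\,dt$. Now apply Cauchy–Schwarz and (9).
2. $P(\xi_0,\xi_N)\le C\,\Delta(\xi)^2$ whenever $\Delta(\xi)\le\alpha/(2+2\ell)$. Indeed, join $\xi_k$ to $\xi_{k+1}$ by $\gamma(t)=\Phi_t(\xi_k)+t(\xi_{k+1}-\phi(\xi_k))$. Then $|\dot\gamma-b(\gamma)|\le(1+\ell)|\xi_{k+1}-\phi(\xi_k)|$, and (9) applies.
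3. Moving one point of $\xi$ by a distance $\rho$ changes $\Delta(\xi)$ by at most $(1+e^\ell)\rho$, since $\phi$ is $e^\ell$-Lipschitz.

**C.2. Proof of Lemma 1.** Call $z$ *recurrent* if there are loops $\xi_0=z,\xi_1,\dots,\xi_N=z$, with $N\ge1$, of arbitrarily small defect. By repeating such loops, we may also take $N$ arbitrarily large. Since $|\phi(z)|-M/\lambda\le e^{-\lambda}(|z|-M/\lambda)$, every loop satisfies

$$\max_k|\xi_k|\le M/\lambda+\Delta(\xi)/(1-e^{-\lambda}).\tag{10}$$

So recurrent points lie in $B$.

We show that $\mathcal M$ is the set of recurrent points. A zero of $b$ is recurrent. So is a point equivalent to some other point, by property 1 applied to a round trip.

Conversely, let $z$ be recurrent and $s\in\mathbb R$. Given a loop at $z$ with defect at most $1$, put $\zeta_k=\Phi_{s_k}(\xi_k)$, where either $s_k=sk/N$ or $s_k=s(1-k/N)$. These two sequences lead from $z$ to $\Phi_s(z)$ and back. By (10), with a constant $C_s$ independent of the loop,

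$$|\zeta_{k+1}-\phi(\zeta_k)|=|\Phi_{s_{k+1}}(\xi_{k+1})-\Phi_{s_k}(\phi(\xi_k))|\le C_s\big(1/N+|\xi_{k+1}-\phi(\xi_k)|\big).$$

Hence $\Delta(\zeta)\le C_s(N^{-1/2}+\Delta(\xi))$, which can be made arbitrarily small. Property 2 gives $z\sim\Phi_s(z)$. Thus the class of $z$ is invariant under $\Phi$. It either has at least two points or consists of a zero of $b$, so it is a component.

For (b), move the first or the last point of a loop at $z$ to $z'$, apply properties 2 and 3, and let the defect of the loop tend to zero. By (b) and the triangle inequality, each component is closed. This completes (a).

For (c), suppose $\gamma(n_k)\to z$ with $n_k$ strictly increasing. By property 1, the defect of $(\gamma(n_k),\dots,\gamma(n_{k+1}))$ tends to zero. Moving both endpoints to $z$ shows that $z$ is recurrent. ∎

We will use two immediate consequences. First, $P(z,z')$ is unchanged when either argument moves within a component. Second, invariance gives

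$$\operatorname{dist}(\Phi_t(z),\mathcal K_i)\le e^\ell\operatorname{dist}(z,\mathcal K_i)\qquad(0\le t\le1).\tag{11}$$

## D Long-run distribution

**D.1. Proof of Proposition 2: the rate away from the components.** By (3),

$$W(z')\le W(z)+P(z,z')\qquad(z,z'\in B).\tag{12}$$

So $W$ has a constant value $w_i$ on $\mathcal K_i$, and "$\le$" holds in (4). By Lemma 1(b), for small $\delta$,

$$w_i\le W(z)+C\delta^2\qquad\text{if }z\in B\text{ and }\operatorname{dist}(z,\mathcal K_i)\le\delta.\tag{13}$$

For "$\ge$", assume $W(z)<\infty$. For each integer $T$, (3) provides $\gamma_T\in\Gamma$ with $\gamma_T(T)=z$ and $I[\gamma_T]=W(z)$. Any limit point of $(\gamma_T)$ has finite action, by lower semicontinuity. By Lemma 1(c), it is at distance less than $\delta$ from some $\mathcal K_i$ at some integer time $n$. The same then holds for $z'=\gamma_T(n)$, for some $T\ge n$. Splitting $\gamma_T$ at time $n$ and using (12), (13) and Lemma 1(b), we get

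$$W(z)\ge W(z')+P(z',z)\ge w_i+P(\mathcal K_i,z)-C\delta^2.$$

Letting $\delta\to0$ proves (4). Since $\mu_\eta(B)=1$, we have $\min W=0$, so $\min_iw_i=0$. All the $w_i$ are finite by (12) and Assumption 2.

**D.2. Proof of Proposition 2: counting crossings.** Let $\mathcal K_A=\bigcup_{i\in A}\mathcal K_i$. Let $U$ be the open $\delta$-neighborhood of $\mathcal K_A$, and let $V$ be the closed $\delta$-neighborhood of the other components. Take $\delta$ so small that $U$ and $V$ are disjoint. The set of curves that reach $U$ before $V$,

$$\mathcal D=\{\gamma\in\Gamma:\ \gamma(t)\in U\text{ and }\gamma([0,t])\cap V=\varnothing\text{ for some }t\ge0\},$$

is open. The indicators $\chi_n=\mathbf 1\{Z(n\eta+\cdot)\in\mathcal D\}$ form a stationary sequence. Hence, for every $N\ge1$,

$$\mathbb P(\chi_0=0,\ \chi_N=1)=\mathbb P(\chi_0=1,\ \chi_N=0)\le N\,\mathbb P(\chi_0=1,\ \chi_1=0).\tag{14}$$

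We apply the LDP to both ends of (14).

*The left end.* Let $j\notin A$ and $i\in A$. Take a curve $\gamma$ of finite action from $\mathcal K_j$ to $\mathcal K_i$ in time $T$, continued by the flow, and set $N=\lfloor T/\eta\rfloor$. If $Z$ lies in a small fixed neighborhood of $\gamma$ and $\eta$ is small, then $z_0\in V$ and $z_N\in U$. This forces $\chi_0=0$ and $\chi_N=1$. So

$$\liminf\eta\log\mathbb P(\chi_0=0,\ \chi_N=1)\ge-(w_j+S_T[\gamma]).\tag{15}$$

*The right end.* If $\chi_0=1$ and $\chi_1=0$, then $Z$ visits $U$ before time $\eta$. Once $2M\eta\le\delta$, the shifted curve $Z(\eta+\cdot)$, which has the law of $Z$, therefore lies in the closed set

$$F=\{\gamma\in\Gamma\setminus\mathcal D:\ \operatorname{dist}(\gamma(0),\mathcal K_A)\le2\delta\}.$$

Let $\gamma'\in F$ have finite action. It starts within $2\delta$ of some $\mathcal K_k$ with $k\in A$. By Lemma 1(c) it visits $U\cup V$, and since it is not in $\mathcal D$, it visits $V$. Stop it there, and follow the flow until the next integer time. By (11), the resulting curve ends within $e^\ell\delta$ of some $\mathcal K_l$ with $l\notin A$. Lemma 1(b) and (13) give $I[\gamma']\ge w_k+P_{kl}-C\delta^2$. So

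$$\limsup\eta\log\mathbb P(\chi_0=1,\ \chi_1=0)\le-\min_{k\in A,\ l\notin A}(w_k+P_{kl})+C\delta^2.\tag{16}$$

Since $\eta\log N\to0$, (14)–(16) yield

$$\min_{k\in A,\ l\notin A}(w_k+P_{kl})\le w_j+S_T[\gamma]+C\delta^2.$$

Let $\delta\to0$, and minimize over $\gamma$, $i$ and $j$. This proves "$\le$" in (5). Replacing $A$ by its complement proves "$\ge$". ∎

**D.3. Proof of Proposition 3.** Give the arc $j\to k$ the weight $f_{jk}=w_j+P_{jk}$, and the undirected edge $\{j,k\}$ the weight $\min(f_{jk},f_{kj})$. Let $\tau$ be the minimum weight of an undirected spanning tree. Every tree in $\mathcal T_i$ has $f$-weight at least $\tau$.

To see that $\tau$ is attained, start from $A=\{i\}$. Repeatedly choose a cheapest arc entering $A$, and add its tail to $A$. This builds a tree in $\mathcal T_i$. By (5), each chosen arc has the weight of a cheapest *undirected* edge across the current cut. So we are running Prim's algorithm, and the tree has weight $\tau$.

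For completeness, recall why that algorithm is optimal. Suppose a minimum spanning tree contains the edges chosen so far but not the new one. Adding the new edge creates a cycle, which crosses the cut at a second edge. That edge is no cheaper and has not been chosen, so we may exchange the two.

In a tree of $\mathcal T_i$, every vertex other than $i$ is the tail of exactly one arc. Hence

$$\tau=\min_{\mathsf T\in\mathcal T_i}\sum_{(j\to k)\in\mathsf T}f_{jk}=E_i+\sum_{j=1}^Kw_j-w_i.$$

Thus $E_i-w_i$ does not depend on $i$. Since $\min_iw_i=0$, we get $w_i=E_i-E_0$.

By (4), every subsequential rate equals $W_*$ on $B$. So *every* family $(\mu_\eta)$ of invariant measures satisfies the LDP with rate $W_*$ as $\eta\to0$. Note also that $W_*=\infty$ outside $B$.

Now fix $\eta$. The mean occupation measures of $(z_n)$ are tight by (2), and their limit points are invariant by (F3). Choose subsequences that realize the lower and upper limits of $\pi_n(\mathcal U)$. The portmanteau theorem then provides invariant measures $\mu_\eta'$ and $\mu_\eta''$ with

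$$\mu_\eta'(Q^{-1}(\operatorname{int}\mathcal U))\le\liminf_n\pi_n(\mathcal U)\le\limsup_n\pi_n(\mathcal U)\le\mu_\eta''(Q^{-1}(\operatorname{cl}\mathcal U)).$$

The LDP for these two families gives (6). ∎

**D.4. Proof of Theorem 3.** The function $W_*$ equals $E_i-E_0$ on $\mathcal K_i$. The set $Q(\{W_*\le E_i-E_0-\varepsilon/3\})$ is compact and disjoint from $\mathcal C_i$, so it misses the closure of $\mathcal C_i^{\delta_0}$ when $\delta_0$ is small. Both infima in (6), taken for $\mathcal U=\mathcal U_i$, then lie in $[E_i-E_0-\varepsilon/3,\ E_i-E_0]$. This gives the first estimate with $\varepsilon/2$ in place of $\varepsilon$. The second follows by subtraction. ∎

## E Selection and chain transitivity

**Proof of Theorems 5 and 1.** We claim that $W_*$ vanishes exactly on $Q^{-1}(\mathcal C_0)$. It clearly vanishes there. Conversely, let $W_*(z)=0$. Then $z\in B$, and $P(\mathcal K_i,z)=0$ for some $i$ with $w_i=0$. Applying Lemma 1(b,c) to the orbit of $z$, we find $j$ with $P(z,\mathcal K_j)=0$. In particular, $P_{ij}=0$.

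Suppose $j\ne i$. Then $P_{ji}>0$, so the set $A=\{k:P_{jk}=0\}$ contains $j$ but not $i$. By the triangle inequality, every arc leaving $A$ has positive cost. But the arc $i\to j$ enters $A$ and has $w_i+P_{ij}=0$, which contradicts (5). So $j=i$ and $z\in\mathcal K_i$, proving the claim.

By lower semicontinuity and compactness of $B$, $W_*$ is bounded below by a positive constant outside $Q^{-1}(\mathcal C_0^{\delta/2})$. The upper bound in (6), applied to $\mathcal X\setminus\mathcal C_0^\delta$, gives Theorem 5. Theorem 1 follows because $\mathcal C_0\subseteq\bigcup_i\mathcal C_i$. ∎

**Proof of Theorem 4.** Lyapunov stability is preserved by $Q$. We show that every $\mathcal K_j$ with $w_j=0$ is stable.

If not, there are points $a_n$ with $\operatorname{dist}(a_n,\mathcal K_j)\to0$, and times $t_n\ge0$, such that $\Phi_{t_n}(a_n)$ is at a fixed distance $\rho>0$ from $\mathcal K_j$. We may take $\rho$ smaller than the distance from $\mathcal K_j$ to the other components. By (11), we may move $a_n$ along its orbit so that $t_n$ is an integer. Lemma 1(b) then gives

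$$W_*(\Phi_{t_n}(a_n))\le P(\mathcal K_j,a_n)\to0.$$

By lower semicontinuity, $W_*$ has a zero at distance $\rho$ from $\mathcal K_j$. This contradicts the claim just proved.

An unstable $\mathcal C_i$ therefore has $E_i>E_0$. Choose $j$ with $E_j=E_0$, and apply Theorem 3 with $\varepsilon=c=(E_i-E_0)/2$. ∎

**Proof of Theorem 2.** Since $Q$ is a Lipschitz conjugacy, it suffices to treat $\mathcal K_i$, which is compact and invariant by Lemma 1(a). Let $z,z'\in\mathcal K_i$. By recurrence and property 1 of the defect, there are loops at $z$ through $z'$ whose defects tend to zero. They are bounded by (10).

If points chosen on these loops converge to some $a$, moving them to $a$ shows that $a\sim z$, by properties 2 and 3. So the loops approach $\mathcal K_i$ uniformly. Replace each of their points by a nearest point of $\mathcal K_i$. For any $\varepsilon'>0$, we obtain a loop in $\mathcal K_i$ through $z$ and $z'$ with $|\xi_{k+1}-\phi(\xi_k)|\le\varepsilon'$ for all $k$.

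We may assume that $T$ is an integer. Going around the loop several times gives a sequence from $z$ to $z'$ with at least $T$ steps. Cut it into blocks of between $T$ and $2T$ steps. The end of each block is within $2Te^{2\ell T}\varepsilon'$ of the point reached by the flow from its beginning. Taking $\varepsilon'$ small gives the required chain. ∎
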